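# Minimax Timing in Attacker Engagement with Hidden and Adaptive Dwell Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender who has detected an intruder can study him in honeypots, but suffers damage while he occupies production systems. Pawlick, Nguyen, Colbert, and Zhu found the optimal ejection policy for a network with two types of systems and an attacker who moves with a constant, known period. We relax both restrictions. Our attacker follows any finite irreducible Markov chain on identical honeypots and normal systems with individual costs. He chooses each dwell time in secret, knowing the entire past but not his current system, and he cannot make infinitely many moves in finite time. We obtain the exact value of this zero-sum game and, when it is positive, an explicit saddle point. For the two-type network, we prove that the worst-case value which Pawlick et al. gave as an approximation is exact if dwell times are announced. If they are hidden, it can overstate the defender's guarantee by an unbounded factor. In that network, our policy also secures at least 3/4 of the best possible guarantee against attackers who never learn the system types.

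## I. Introduction

Advanced persistent threats move through a network over long periods. Removing such an intruder on sight limits the damage, but it also ends the chance to learn his tools and objectives. The defender must therefore decide how long to let him stay.

### A. Attacker Engagement in Honeynets

Pawlick, Nguyen, Colbert, and Zhu [1] model this decision as an undiscounted Markov decision process. Each system that the attacker enters is normal with probability $p$ and a honeypot with probability $q=1-p$. Honeypots yield information, up to a fixed total, and normal systems incur damage. The main results of [1] give the value function and an optimal threshold policy when the attacker spends the same known time $\bar T_A$ in every system.

Let $c$ be the ratio of the damage rate to the net learning rate. Put $\beta=pc/q$, and suppose that $\beta<1$. Minimizing over $\bar T_A$, the authors estimate that the defender keeps a fraction $\min\{q,1-\beta\}$ of the available utility. They note that they have not proved this to be a lower bound.

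### B. Hidden Timing in Attacker Engagement

An attacker need not move periodically or reveal when he will move. If he stays slightly longer than expected, the policy of [1] pays for a wait in a normal system and then ejects him just before he would have left. This raises two questions. How much can the defender guarantee with no knowledge of the attacker's timing? Which policy achieves it?

### C. Contributions

We assume throughout that the honeypots are identical, that the attacker cannot identify his current system, and that he makes finitely many moves in finite time.

1. We find the exact value against hidden, adaptive dwell times on every finite irreducible network with system-specific costs (Theorem 1). For the network of [1] with $\beta<1$, the defender keeps the fraction $\kappa^*$ that solves $(1-\kappa^*)(1-e^{-c/\kappa^*})=\beta$.
2. When the value is positive, we give optimal strategies for both players (Theorems 2–3).
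3. For the network of [1] with $\beta<1$, we prove that $\min\{q,1-\beta\}$ is exact when dwell times are announced (Theorem 4). When they are hidden, the best deterministic policy guarantees exactly $q(1-\beta)$ (Theorem 5).
4. In the same setting, we consider attackers who never learn the system types. Against them, our policy secures at least $3/4$ of the best guarantee, and this ratio tends to $1$ as $q\to0$ (Theorem 6). We do not determine that guarantee exactly.

### D. Related Work

The closest work is [1], from which we take the rewards and the notion of residual utility. It leaves system-specific costs and network structure open. Huang and Zhu [2] add topology and random sojourn times in a discounted semi-Markov model, but their attacker does not choose his timing strategically. Horák et al. [3] study how engagement shapes the attacker's beliefs. Hammar and Stadler [4] derive threshold properties and learn equilibria in a stopping game for intrusion prevention, and Kim et al. [5] time eviction from noisy alerts. FlipIt [6] treats the timing of stealthy takeovers. To our knowledge, the game of [1] has not previously been solved for hidden dwell times.

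Several ideas that we use are classical. The reduction to a one-stage game follows the theory of recursive games [7]. Timeouts with an exponentially increasing density appear in the spin-block algorithm of Karlin et al. [8]. Exponential waiting times that make an opponent indifferent, and the sorting of types into disjoint time intervals, come from the war of attrition [9], [10]. Our proofs are self-contained.

## II. Problem Formulation

This section defines a zero-sum game between a defender $D$ and an attacker $A$.

### A. State Space

The network is a finite set $\mathbb S=H\cup N$ of honeypots $H$ and normal systems $N\ne\emptyset$. An element may also stand for a class of systems. At stage $n=0,1,\ldots$, $A$ occupies $S^n\in\mathbb S$. The entry point $S^{-1}\in\mathbb S$ is fixed and known.

The utility of the information that $D$ has yet to learn is $U^n$, with $U^0>0$. Honeypots deliver it at rate $v>0$. We work with the *residual time* $x^n\triangleq U^n/v$.

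### B. One-Stage Actions

At stage $n$, $A$ chooses a *dwell time* $T_A^n\in[0,\infty)$ and $D$ chooses a *timeout* $T_D^n\in[0,\infty)$. The stage lasts $T^n\triangleq\min(T_A^n,T_D^n)$. If $T_A^n\le T_D^n$, then $A$ moves on. Otherwise he is ejected, and the game ends.

### C. Reward Function

A stay of length $T$ in $j\in N$ gives $D$ the utility $C_N^jT$, where $C_N^j<0$. A stay in a honeypot gives $\min(vT,U^n)+C_HT$, where $-v<C_H\le0$. Dividing by $v+C_H$, we obtain

$$
\mu(x,j,T)=\begin{cases}-c_jT,& j\in N,\\ \min(T,x)-c_H(T-x)_+,& j\in H.\end{cases}
$$

Here $c_j\triangleq-C_N^j/(v+C_H)$, $c_H\triangleq-C_H/(v+C_H)$, and $y_+\triangleq\max(y,0)$. Let $c_{\max}\triangleq\max_{j\in N}c_j$. A normalized reward $\kappa x^0$ equals $\kappa\chi U^0$ in the original units, where $\chi\triangleq(v+C_H)/v$.

### D. Transition Kernel

The systems form a Markov chain with an irreducible transition matrix $P$. The residual time satisfies $x^{n+1}=(x^n-T^n)_+$ if $S^n\in H$, and $x^{n+1}=x^n$ otherwise. Define

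$$
p_i\triangleq\sum_{j\in N}P_{ij},\qquad q_i\triangleq1-p_i .
$$

The model of [1] is the *two-type network*. It has one honeypot class, one normal class with cost $c$, and $p_i\equiv p\in(0,1)$. For this network we write $q=1-p$ and $\beta=pc/q$.

### E. Infinite-Horizon, Undiscounted Reward

The *history* at stage $n$ lists the systems, dwell times, and timeouts of all earlier stages. An attacker strategy $\sigma$ maps the history to a distribution of $T_A^n$. A defender policy $\theta$ maps the history and $S^n$ to a distribution of $T_D^n$. Both maps are measurable. Given the history, $S^n$ is drawn from row $S^{n-1}$ of $P$, and $T_A^n$ is independent of $(S^n,T_D^n)$. Thus only $D$ sees the current system, and only $A$ knows when he will leave it.

We require $\sigma$ to be *persistent*: against every policy, $\sum_nT_A^n=\infty$ almost surely on the event that $A$ is never ejected. Without this condition, $A$ could end the game in an arbitrarily short time by moving infinitely often.

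Let $\mu^n\triangleq\mu(x^n,S^n,T^n)$, with $\mu^n=0$ after ejection. $D$ maximizes, and $A$ minimizes,

$$
J(\theta,\sigma)\triangleq\mathbb E\sum_{n=0}^\infty\mu^n .
$$

**Proposition 1.** *$J(\theta,\sigma)$ is well defined in $[-\infty,x^0]$ and equals $\lim_n\mathbb E\sum_{k<n}\mu^k$.*

*Proof:* We have $(\mu^n)_+\le x^n-x^{n+1}$, so the positive parts sum to at most $x^0$. Apply monotone convergence to the positive and negative parts separately. ∎

## III. Analysis and Results

We first reduce the game to a single stage. We then attach an index to each system, and express the value and the optimal strategies through these indices.

### A. Reduction to One Stage

Let $w:[0,x^0]\to[0,\infty)$ be a bounded measurable continuation value. Suppose that the previous system is $i$, the residual time is $x$, and the dwell time is $t$. If $D$ uses a possibly random timeout $\tau_j$ in system $j$, the one-stage payoff is

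$$
K_i^w(x,t,\tau)\triangleq\sum_{j\in\mathbb S}P_{ij}\,\mathbb E\Big[\mu\big(x,j,\min(t,\tau_j)\big)+\mathbf 1\{t\le\tau_j\}\,w(x_j')\Big].
$$

Here $x_j'=(x-t)_+$ for $j\in H$, and $x_j'=x$ for $j\in N$. We call the expectation the *term* of system $j$. Lemma 1 adapts [1, Lemma 1].

**Lemma 1.** (Honeypot Term) *The term of a honeypot is at most $\min(t,x)+w((x-t)_+)$. Equality holds if $\tau_j=x$ and $w(0)=0$.*

*Proof:* The reward is at most $\min(t,x)$, and $w\ge0$. If $\tau_j=x$, the term is $t+w(x-t)$ for $t\le x$, and it is $x$ for $t>x$. ∎

Lemma 2 turns one-stage bounds into bounds on $J$.

**Lemma 2.** (Verification)

*(a) Let $e_0,e_1,\ldots$ be absolutely summable constants. Suppose that under $\sigma$, after every history and for every $\tau$,*

$$
\mathbb E\,K^w_{S^{n-1}}(x^n,T_A^n,\tau)\le w(x^n)+e_n,
$$

*where the expectation is over $T_A^n$. Then $J(\theta,\sigma)\le w(x^0)+\sum_ne_n$ for every $\theta$.*

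*(b) Let all $q_i>0$, and let $w(x)=\kappa x$ with $\kappa\ge0$. Suppose that the timeouts of $\theta$ equal $x$ in honeypots, are at most $x$ elsewhere, and satisfy $K_i^w(x,t,\tau)\ge\kappa x$ for all $i,x,t$. Then $J(\theta,\sigma)\ge\kappa x^0$ for every persistent $\sigma$. If the one-stage inequality is always an equality, then $J(\theta,\sigma)=\kappa x^0$. The same holds if the timeouts may depend on $t$.*

*Proof:* See Appendix A. ∎

### B. Engagement Index

Fix a system $i$ with $p_i>0$. List the normal systems $j$ with $P_{ij}>0$ in order of increasing cost. In this order, assign them consecutive intervals $I_{ij}=(a_{ij},b_{ij}]$ of length $P_{ij}$ that partition $(0,p_i]$. Put $\gamma_i(s)\triangleq c_j$ on $I_{ij}$ and $\gamma_i(0)\triangleq\gamma_i(0+)$, and let

$$
\Gamma_i(s)\triangleq\int_0^s\gamma_i(u)\,du .
$$

In particular, $\Gamma_i(p_i)=\sum_{j\in N}P_{ij}c_j$ is the expected damage rate one step after $i$.

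**Lemma 3.** (Index Equation) *If $p_i>0$ and $\Gamma_i(p_i)<q_i$, then*

$$
\int_0^{p_i}\frac{\kappa\,ds}{q_i(1-\kappa)-\Gamma_i(s)}=1 \tag{1}
$$

*has exactly one root $\kappa$ in $\big(0,\,1-\Gamma_i(p_i)/q_i\big)$.*

*Proof:* On this interval the left side is continuous and strictly increasing, and it tends to $0$ as $\kappa\to0$. At the right endpoint, the denominator equals $\Gamma_i(p_i)-\Gamma_i(s)\le c_{\max}(p_i-s)$. The integral therefore tends to infinity by monotone convergence. ∎

We call this root the *engagement index* $\kappa_i$. We set $\kappa_i\triangleq0$ if $p_i>0$ and $\Gamma_i(p_i)\ge q_i$, and $\kappa_i\triangleq1$ if $p_i=0$.

*Remark 1.* Since $\Gamma_i$ is piecewise linear, Eq. (1) reads

$$
\sum_{j\in N:\,P_{ij}>0}\frac{\kappa}{c_j}\,\ln\frac{q_i(1-\kappa)-\Gamma_i(a_{ij})}{q_i(1-\kappa)-\Gamma_i(b_{ij})}=1 .
$$

Each index can thus be computed by sorting and bisection.

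### C. Value Function

Theorem 1 is our main result.

**Theorem 1.** (Value Function) *Let $\kappa^*\triangleq\min_{i\in\mathbb S}\kappa_i$. For every network of Section II and every entry point,*

$$
\max_\theta\inf_\sigma J(\theta,\sigma)=\inf_\sigma\sup_\theta J(\theta,\sigma)=\kappa^*x^0,
$$

*where $\sigma$ ranges over persistent strategies. In the original units, the value is $\kappa^*\chi U^0$.*

*Proof:* See Appendix B. ∎

*Remark 2.* The value is set by the system with the least favorable successors, since $A$ can hurry through the rest of the network. It is positive if and only if $\sum_{j\in N}P_{ij}c_j<q_i$ for every $i$. The value does not change if dwell times must be strictly positive (Appendix B).

### D. Optimal Policy Function

If $\kappa^*=0$, then zero timeouts are optimal. Suppose that $\kappa^*>0$. For each $i$ with $p_i>0$, define

$$
\psi_i(u)\triangleq\int_u^{p_i}\frac{\kappa_i\,ds}{q_i(1-\kappa_i)-\Gamma_i(s)},\qquad 0\le u\le p_i. \tag{2}
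$$

By Eq. (1), $\psi_i$ decreases strictly from $1$ to $0$. Let $s_i:[0,1]\to[0,p_i]$ be its inverse, and put $s_i(t)\triangleq0$ for $t>1$. Theorems 2–3 give a saddle point.

**Theorem 2.** (Defender Optimal Policy) *Let $\kappa^*>0$. When $A$ moves from $i$ to $j$ and the residual time is $x$, let $\theta^*$ choose*

$$
T_D=\begin{cases}x,& j\in H,\\ x\,\psi_i(Z),& j\in N,\end{cases}
$$

*where $Z$ is a fresh uniform sample from $I_{ij}$. Then $J(\theta^*,\sigma)\ge\kappa^*x^0$ for every persistent $\sigma$.*

*Proof:* See Appendix B. ∎

**Theorem 3.** (Attacker Optimal Strategy) *Let $\kappa^*>0$. When the previous system is $i$ and the residual time is $x>0$, let $\sigma^*$ choose $T_A=0$ if $\kappa_i>\kappa^*$, and $T_A=x\xi_i$ if $\kappa_i=\kappa^*$. Here $\xi_i$ is a fresh sample with*

$$
\Pr(\xi_i>t)=\exp\Big(-\frac1{\kappa^*}\int_0^t\gamma_i(s_i(u))\,du\Big).
$$

*When $x=0$, let $\sigma^*$ choose $T_A=1$. Then $\sigma^*$ is persistent, and $J(\theta,\sigma^*)\le\kappa^*x^0$ for every $\theta$.*

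*Proof:* See Appendix B. ∎

*Remark 3.* The successors of $i$ receive timeouts in disjoint intervals, and the most costly ones receive the shortest. To compute a timeout, $D$ needs only $x$, row $i$ of $P$, and the costs.

Corollary 1 specializes these results to the model of [1].

**Corollary 1.** (Two-Type Network) *If $\beta\ge1$, then $\kappa^*=0$. If $\beta<1$, then $\kappa^*$ is the unique root in $(0,1)$ of*

$$
(1-\kappa)\big(1-e^{-c/\kappa}\big)=\beta . \tag{3}
$$

*In that case, put $z\triangleq c/\kappa^*$. For $x>0$, the dwell time of $\sigma^*$ is exponential with mean $x/z$, and the timeout of $\theta^*$ in a normal system satisfies*

$$
\Pr(T_D\le tx)=\frac{e^{zt}-1}{e^z-1},\qquad0\le t\le1 .
$$

*Moreover, $J(\theta^*,\sigma)=\kappa^*x^0$ for every persistent $\sigma$.*

*Proof:* Here $\Gamma_i(s)=cs$. Integrating Eq. (1) gives Eq. (3), whose left side is strictly decreasing on $(0,1)$. Inverting Eq. (2) gives $s_i(t)/p=(1-e^{-z(1-t)})/(1-e^{-z})$, which is $\Pr(T_D>tx)$. Both indices equal $\kappa^*$, so the last claim follows from Eq. (6) in Appendix B and Lemma 2(b). ∎

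## IV. Robustness Evaluation

We now ask how the guarantee depends on the players' information and on randomization. This section concerns the two-type network.

### A. Equilibrium Concepts

Call a persistent strategy *blind* if it draws the whole sequence $(T_A^n)$ in advance, independently of everything else. A blind attacker, like the attacker of [1], never learns which systems were honeypots.

**Definition 1.** (Comparison Values)

- $\kappa_{\rm ann}x^0\triangleq\inf_\sigma\sup_\theta J$ in the game where $D$ is told $T_A^n$ before choosing $T_D^n$.
- $\kappa_{\rm det}x^0\triangleq\sup_\theta\inf_\sigma J$, where $\theta$ ranges over deterministic policies.
- $\kappa_{\rm blind}x^0\triangleq\sup_\theta\inf_\sigma J$, where $\sigma$ ranges over blind strategies.

If $\beta\ge1$, all three vanish by Eq. (7) in Appendix C. We therefore assume that $\beta<1$.

### B. Equilibrium Analysis

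Let $\bar{\mathcal V}(\bar T_A)$ denote the optimal expected utility, in the original units, against a known constant period $\bar T_A$. Theorem 4 shows that the approximation in [1, Corollary 1] is exact, and that it survives adaptive dwell times if they are announced.

**Theorem 4.** (Announced Dwell Times) *In the two-type network with $\beta<1$, we have $\kappa_{\rm ann}=\min\{q,1-\beta\}$ and*

$$
\inf_{\bar T_A>0}\bar{\mathcal V}(\bar T_A)=\min\{q,1-\beta\}\,\chi U^0 .
$$

*Proof:* See Appendix C. ∎

*Remark 4.* The policy of [1] relies on the announcement. If $A$ uses a constant period $t$ longer than all of its timeouts in normal systems, he is ejected no later than his first normal system. He meets $q/p$ honeypots before that system on average, so $J\le tq/p$. Those timeouts never exceed $\bar T_A$, and they are all zero for large $\bar T_A$. In both regimes where [1] locates the worst case, namely $\bar T_A\to0$ and large $\bar T_A$, the policy can thus be held to an arbitrarily small utility.

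Theorem 5 gives the best that $D$ can do without randomizing.

**Theorem 5.** (Deterministic Policies) *In the two-type network with $\beta<1$, we have $\kappa_{\rm det}=q(1-\beta)<\kappa^*$. The timeout $T_D=x$ in every system attains $\kappa_{\rm det}$. No deterministic policy guarantees more, even against fixed sequences of dwell times.*

*Proof:* See Appendix C. ∎

The strategy $\sigma^*$ uses the residual time, which a blind attacker does not know. Theorem 6 bounds what $D$ can gain from this ignorance.

**Theorem 6.** (Blind Attackers) *In the two-type network with $\beta<1$, let $\Lambda\triangleq-\ln(1-\beta)$. Then*

$$
\kappa^*\le\kappa_{\rm blind}\le\min\Big\{\frac{q\beta}{\Lambda},\ (1-\beta)\big(1-pe^{-c/(1-\beta)}\big)\Big\}<\kappa_{\rm ann}. \tag{4}
$$

*Moreover, $\kappa^*\ge\frac34\kappa_{\rm blind}$, and $\kappa^*/\kappa_{\rm blind}\to1$ as $q\to0$, uniformly in $\beta\in(0,1)$.*

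*Proof:* See Appendix D. ∎

Corollary 2 shows that hidden timing and randomization can each change the guarantee by an unbounded factor.

**Corollary 2.** (Rare Honeypots) *In the two-type network with $c=q$, we have $\kappa_{\rm ann}=q$ and $\kappa_{\rm det}=q^2$. As $q\to0$,*

$$
\kappa^*\sim\kappa_{\rm blind}\sim\frac{q}{\ln(1/q)} .
$$

*Proof:* See Appendix D. ∎

## V. Numerical Examples

Table I evaluates the formulas above. The value $p=0.8$ corresponds to the network simulated in [1], which has 16 production nodes and 4 honeypots.

**Table I.** Guarantees as fractions of $\chi U^0$, rounded.

| $p$ | $c$ | $\kappa_{\rm det}$ | $\kappa^*$ | Upper bound on $\kappa_{\rm blind}$ | $\kappa_{\rm ann}$ |
|---|---|---|---|---|---|
| 0.60 | 0.40 | 0.160 | 0.249 | 0.262 | 0.400 |
| 0.80 | 0.10 | 0.120 | 0.156 | 0.157 | 0.200 |
| 0.80 | 0.20 | 0.040 | 0.093 | 0.099 | 0.200 |
| 0.99 | 0.01 | 0.00010 | 0.00207 | 0.00215 | 0.01000 |

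Now split the normal systems of the third row into two equally likely classes with costs $0.1$ and $0.3$. The average cost is unchanged, but Eq. (1) gives $\kappa^*\approx0.108$. The costly class receives timeouts below about $0.73x$, and the other class receives timeouts between about $0.73x$ and $x$. In this example, averaging the costs understates the value.

## VI. Discussion of Results

Against hidden timing, the defender should keep the attacker in a honeypot until nothing remains to be learned. In a normal system, the defender should wait for a random fraction of the residual time. This rule takes the place of the threshold in [1], and the resulting value is linear in the available information. A designer can raise it only by improving the systems with the smallest engagement index.

Three questions remain open. The first is the exact value against blind attackers, which we have bounded within a factor of $4/3$ in the two-type network only. The second is the effect of a fixed minimum dwell time, which would keep the attacker from hurrying through well-protected regions. The third is the case of honeypots with different learning rates.

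## Appendix A: Proof of the Verification Lemma

Let $E_n$ be the event that stage $n$ is played, and define

$$
M_n\triangleq\sum_{k<n}\mu^k+w(x^n)\mathbf 1_{E_n}.
$$

On $E_n$, the conditional expectation of $M_{n+1}-M_n$, given the history and $T_A^n$, is $K^w_{S^{n-1}}(x^n,T_A^n,\tau)-w(x^n)$. Off $E_n$, the difference is zero.

For (a), $w\ge0$ gives

$$
\mathbb E\sum_{k<n}\mu^k\le\mathbb EM_n\le w(x^0)+\sum_{k<n}e_k .
$$

The claim follows from Proposition 1.

For (b), put $Y_n\triangleq x^n\mathbf 1_{E_n}$. The stage rewards are bounded, and

$$
\mathbb E\sum_{k<n}\mu^k+\kappa\,\mathbb EY_n=\mathbb EM_n\ge\kappa x^0,
$$

with equality in the equality case. It suffices to show that $\mathbb EY_n\to0$.

The sequence $Y_n$ is nonincreasing, and it drops by $\min(T_A^n,x^n)$ whenever stage $n$ is played in a honeypot. Since $S^n$ and $T_A^n$ are independent given the history,

$$
\big(\min_iq_i\big)\,\mathbb E\sum_n\mathbf 1_{E_n}\min(T_A^n,x^n)\le x^0 .
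$$

The sum is therefore finite almost surely. If it is finite and $Y_n\downarrow y>0$, then $A$ is never ejected and $\sum_n\min(T_A^n,y)<\infty$. This forces $\sum_nT_A^n<\infty$, which has probability zero by persistence. Hence $Y_n\to0$ almost surely, and bounded convergence completes the proof. ∎

## Appendix B: Derivation of the Value and the Optimal Strategies

In the first two subsections, $\kappa^*>0$, so every $q_i>0$. Some $p_i$ is positive by irreducibility, so $\kappa^*<1$ and every minimizing system has $p_i>0$.

For linear $w$, $K_i^w$ is homogeneous of degree one in $(x,t,\tau)$. At $x=0$ it is at most zero, with equality for zero timeouts. We may therefore take $x=1$ in the one-stage calculations, where we also drop the subscript from $p_i,q_i,\gamma_i,\Gamma_i,\psi_i,s_i$.

### A. Guarantee of the Defender

Let $w(y)=\kappa y$ with $\kappa\in[0,1]$, and let $\tau^*$ be the timeouts of $\theta^*$. By Lemma 1, each honeypot term equals $\kappa+(1-\kappa)\min(t,1)$. If $p=0$, this gives $K_i^w\ge\kappa$.

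Let $p>0$. Up to a null set, $\{u\in(0,p]:\psi(u)\ge t\}=(0,s(t)]$. Consequently,

$$
\sum_{j\in N}P_{ij}\Pr(\tau_j^*\ge t)=s(t),\qquad
\sum_{j\in N}P_{ij}c_j\Pr(\tau_j^*\ge t)=\Gamma(s(t)).
$$

Using $\mathbb E\min(t,\tau_j^*)=\int_0^t\Pr(\tau_j^*\ge u)\,du$, we obtain

$$
K_i^w(1,t,\tau^*)-\kappa=q(1-\kappa)\min(t,1)-\kappa\big(p-s(t)\big)-\int_0^t\Gamma(s(u))\,du . \tag{5}
$$

Take $\kappa=\kappa_i$. The right side is continuous in $t$, vanishes at $t=0$, and is constant for $t\ge1$. On $(0,1)$ its derivative is $q(1-\kappa_i)+\kappa_is'(t)-\Gamma(s(t))$, which is zero by Eq. (2). Hence

$$
K_i^w(1,t,\tau^*)=\kappa_i\quad\text{for all }t\ge0,\ \text{ when }w(y)=\kappa_iy. \tag{6}
$$

With $s$ held fixed, the right side of Eq. (5) is nonincreasing in $\kappa$. It is therefore nonnegative at $\kappa=\kappa^*\le\kappa_i$. Lemma 2(b) now proves Theorem 2.

### B. Guarantee of the Attacker

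Let $w(y)=\kappa^*y$. A zero dwell time gives $K_i^w=w(x)$ for every $\tau$, so we need only consider $\kappa_i=\kappa^*$.

The hazard rate of $\xi_i$ is $\gamma(s(t))/\kappa^*$. Averaged over $\xi_i$, the term of $j\in N$ with a fixed timeout $r$ is thus

$$
\kappa^*\Pr(\xi_i\le r)-c_j\,\mathbb E\min(\xi_i,r)=\int_0^r\big(\gamma(s(t))-c_j\big)\Pr(\xi_i>t)\,dt .
$$

Let $u\in I_{ij}$. For $t<\psi(u)$ we have $s(t)>u$, so $\gamma(s(t))\ge c_j$. For $t>\psi(u)$ we have $s(t)<u$, so $\gamma(s(t))\le c_j$. The integral is therefore maximized at $r=\psi(u)$, for every $u\in I_{ij}$.

Together with Lemma 1, this shows that $\tau^*$ maximizes $\mathbb EK_i^w(1,\xi_i,\tau)$ over all $\tau$. By Eq. (6), the maximum is $\kappa^*$. Lemma 2(a) gives $J(\theta,\sigma^*)\le\kappa^*x^0$.

It remains to check persistence. By irreducibility, an attacker who is never ejected almost surely visits a minimizing system infinitely often. After each such visit with $x>0$, the event $\{S^n\in H,\ \xi_i\ge1\}$ has conditional probability at least $e^{-c_{\max}/\kappa^*}\min_kq_k>0$. On this event, either $A$ is ejected or $x^{n+1}=0$. So almost surely $A$ is ejected or all his dwell times are eventually $1$. This proves Theorem 3.

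Since $\sup\inf\le\inf\sup$, Theorems 2–3 prove Theorem 1 for $\kappa^*>0$.

### C. The Case $\kappa^*=0$

Zero timeouts guarantee $J=0$. For the upper bound, choose $i$ with $\Gamma_i(p_i)\ge q_i$, and fix $\eta>0$. Let $A$ dwell for $\eta$ when the previous system is $i$, and for $0$ otherwise. This strategy is persistent by irreducibility.

Take the constant function $w\equiv\eta c_{\max}$. After $i$, the term of $j\in N$ is at most $\max(0,w-c_j\eta)=w-c_j\eta$, and each honeypot term is at most $w+\eta$. Hence

$$
K_i^w\le w+\eta\big(q_i-\Gamma_i(p_i)\big)\le w .
$$

After any other system, the one-stage payoff equals $w$. Lemma 2(a) gives $J\le\eta c_{\max}$, and letting $\eta\to0$ completes the proof of Theorem 1.

Finally, both functions $w$ used for the upper bound are nondecreasing, so $K_i^w(x,t,\tau)\le w(x)+t$. Replacing a zero dwell time at stage $n$ by $2^{-n}\eta$ preserves persistence and, by Lemma 2(a), raises the bound by at most $2\eta$. This proves the last claim of Remark 2. ∎

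## Appendix C: Derivation of $\kappa_{\rm ann}$ and $\kappa_{\rm det}$

Both lower bounds use one identity. If $w(x)=\kappa x$, $t\le x$, and the timeout is $x$ in both types of system, then

$$
K^w=\kappa x+t\big(q(1-\kappa)-pc\big)=\kappa x+tq(1-\beta-\kappa).
$$

This is at least $\kappa x$ whenever $\kappa\le1-\beta$.

### A. Announced Dwell Times

Let $\kappa=\min\{q,1-\beta\}$. Let $D$ use the timeout $x$, except that $D$ ejects at once from a normal system if the announced time $t$ exceeds $x$. The identity covers $t\le x$. For $t>x$, we have $K^w=qx\ge\kappa x$. By Lemma 2(b), $J\ge\kappa x^0$. Against a constant period, this policy is stationary and deterministic, so it belongs to the class used in [1].

For the upper bound, let $A$ use a constant period $t>0$. The announcement then carries no information. Take $w(x)=(1-\beta)_+x+ct$. The normal term is at most $w(x)-ct$, and the honeypot term is at most $w(x)+\beta t$. Since $q\beta=pc$, we have $K^w\le w(x)$. For every $\beta>0$ and every policy, it follows that

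$$
J\le(1-\beta)_+x^0+ct . \tag{7}
$$

Next take $t\ge\max(x^0,qx^0/c)$ and $w(x)=qx$. The normal term is at most $0$ and the honeypot term is at most $x$, so $J\le qx^0$. This bound and Eq. (7) with $t\to0$ prove Theorem 4. ∎

### B. Deterministic Policies

Let $\kappa=q(1-\beta)=q-pc$, and let $D$ always use the timeout $x$. The identity covers $t\le x$. For $t>x$, we have $K^w=qx-pcx=\kappa x$. By Lemma 2(b), $J\ge\kappa x^0$.

Conversely, fix a deterministic policy and $\eta>0$. We build a sequence $(t_n)$ recursively along the play in which every system is a honeypot. Suppose that this play reaches stage $n$ with residual time $x^n$. Let $r_n$ be the timeout that the policy would choose if $S^n$ were normal. Put $t_n\triangleq r_n+\eta$ and $d_n\triangleq\min(t_n,x^n)$. If the play ends, set all later $t_n$ equal to $\eta$. The sequence is persistent, $\sum_nd_n\le x^0$, and $r_n\ge d_n-\eta$.

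With this sequence, $A$ is ejected no later than his first normal system. Stage $n$ of the all-honeypot play is reached with probability $q^n$. Summing over the stages of that play,

$$
J\le\sum_nq^n(qd_n-pc\,r_n)\le\sum_nq^n(\kappa d_n+pc\eta)\le\kappa x^0+c\eta .
$$

Hence $\kappa_{\rm det}=\kappa$.

Finally, $1-e^{-y}>y/(1+y)$ for $y>0$, so

$$
(1-\kappa)\big(1-e^{-c/\kappa}\big)>\frac{(1-\kappa)c}{\kappa+c}=\frac{p(1+c)c}{q(1+c)}=\beta .
$$

The left side of Eq. (3) is decreasing, so $\kappa<\kappa^*$. This proves Theorem 5. ∎

## Appendix D: Bounds for Blind Attackers

Theorem 2 gives $\kappa^*\le\kappa_{\rm blind}$. The last inequality of Eq. (4) holds because $\Lambda>\beta$ and $p>0$. For the middle inequality we construct two blind strategies. Both use the fact that an exponential time $T$ with rate $h$ satisfies $\mathbb E\min(T,r)=\Pr(T\le r)/h$. Against such a dwell time, the normal term with timeout $r$ averages to

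$$
\big(w(x)-c/h\big)\Pr(T\le r). \tag{8}
$$

### A. Two Blind Strategies

First, let the dwell times be independent and exponential with rate $h=\Lambda/(px^0)$. Take

$$
w(x)=\frac{q}{ph}\big(1-e^{-phx}\big).
$$

Then $w(x)\le w(x^0)=q\beta/(ph)=c/h$, so Eq. (8) is nonpositive. By Lemma 1, the honeypot term averages to at most

$$
\frac{1-e^{-hx}}h+\int_0^xhe^{-ht}w(x-t)\,dt
=\frac{1-e^{-hx}}h+\frac{q(1-e^{-hx})-e^{-phx}+e^{-hx}}{ph}
=\frac{w(x)}q .
$$

Lemma 2(a) gives $J\le w(x^0)=q\beta x^0/\Lambda$.

Second, put $\epsilon\triangleq1-\beta$. Let $T_A^0$ be exponential with rate $h=c/(\epsilon x^0)$, and let all later dwell times equal $t>0$. Take $w(x)=\epsilon x+ct$. The derivation of Eq. (7) allows $e_n=0$ for $n\ge1$. At stage $0$, Eq. (8) is at most $ct$, and the honeypot term averages to at most

$$
\epsilon x^0+ct+\beta\,\frac{1-e^{-c/\epsilon}}{h}.
$$

Since $q\beta/h=p\epsilon x^0$, the weighted sum of these two bounds is $w(x^0)-p\epsilon x^0e^{-c/\epsilon}$. Apply Lemma 2(a) with $e_0=-p\epsilon x^0e^{-c/\epsilon}$, and let $t\to0$. This completes the proof of Eq. (4).

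### B. The Factor $3/4$

Define $R_1\triangleq\kappa^*/(1-\beta)$ and $R_2\triangleq\kappa^*\Lambda/(q\beta)$. By Eq. (4),

$$
\max(R_1,R_2)\le\kappa^*/\kappa_{\rm blind}\le1 .
$$

With $z=c/\kappa^*$, Eq. (3) reads $\kappa^*=1-\beta-\beta/(e^z-1)$. We also have $\beta/(1-\beta)=e^\Lambda-1$ and $1/(q\beta)=1/c+1/\beta$. Therefore

$$
R_1=1-\frac{e^\Lambda-1}{e^z-1},\qquad
R_2=\Lambda\Big(\frac1z-\frac1{e^z-1}+\frac1{e^\Lambda-1}\Big). \tag{9}
$$

Suppose that $R_1<3/4$. Then $z<z_0\triangleq\ln(4e^\Lambda-3)$, and $z_0<\Lambda+7/5$. The function $1/z-1/(e^z-1)$ is decreasing, because its derivative is $(2\sinh(z/2))^{-2}-z^{-2}<0$. Replacing $z$ by $z_0$ in Eq. (9) gives

$$
R_2\ge\frac{\Lambda}{\Lambda+7/5}+\frac34\cdot\frac{\Lambda}{e^\Lambda-1}.
$$

The right side is at least $3/4$ if and only if

$$
\Delta\triangleq\tfrac43\Lambda\big(e^\Lambda-1\big)-\big(\Lambda+\tfrac75\big)\big(e^\Lambda-1-\Lambda\big)\ge0 .
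$$

For $\Lambda\ge21/5$, this follows from $\frac43\Lambda\ge\Lambda+\frac75$. For $0<\Lambda\le21/5$, the power series gives

$$
\Delta=\frac{19}{30}\Lambda^2+\sum_{n\ge3}\Big(\frac n3-\frac75\Big)\frac{\Lambda^n}{n!}
\ge\Lambda^2\Big(\frac{19}{30}-\frac{\Lambda}{15}-\frac{\Lambda^2}{360}\Big)>0 .
$$

Hence $\max(R_1,R_2)\ge3/4$ in all cases.

### C. Limit as $q\to0$

Put $\lambda\triangleq1/(1-R_1)>1$. By Eq. (9), $e^z-1=\lambda(e^\Lambda-1)$. In particular $z>\Lambda$, so $R_2\ge\Lambda/z$. We also have $z\le\Lambda+\ln\lambda$ and, by convexity of the exponential, $z\le\lambda\Lambda$.

Fix $\eta\in(0,1/2)$, and suppose that $R_1<1-\eta$. There are two cases.

- If $R_1\le\eta$, then $R_2\ge1/\lambda\ge1-\eta$.
- If $R_1>\eta$, then $\eta(1-\beta)<\kappa^*\le q$, so $\Lambda>\ln(\eta/q)$. Also $\lambda<1/\eta$, so $R_2\ge\Lambda/(\Lambda+\ln(1/\eta))$. This exceeds $1-\eta$ once $q$ is below a bound that depends only on $\eta$.

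Thus $\max(R_1,R_2)\to1$ as $q\to0$, uniformly in $\beta$. This completes the proof of Theorem 6.

For Corollary 2, $c=q$ gives $\beta=p$ and $\Lambda=\ln(1/q)$. Theorems 4–5 give $\kappa_{\rm ann}=q$ and $\kappa_{\rm det}=q^2$. By Eq. (4), $R_1\le p/\Lambda\to0$, so $R_2\to1$. Hence $\kappa^*\sim q/\ln(1/q)$, and Theorem 6 gives the same for $\kappa_{\rm blind}$. ∎
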